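# Degree tests solve generic smooth generalized semi-infinite programs with square coupling equality constraints up to fifteen upper-level variables, and this bound is sharp

Claude

*Autonomous unpublished manuscript*

**Abstract** Discretization algorithms for generalized semi-infinite programs with coupling equality constraints exclude upper-level points by proving that the equalities have a suitable solution. Their convergence rests on uniqueness or stability assumptions that fail on open sets of problems. We ask whether a stronger existence test makes such assumptions unnecessary for generic smooth data. We treat square systems, which have as many equalities as lower-level variables. With at most 15 upper-level variables, a lower-bounding algorithm based on the Brouwer degree converges for a residual set of data, using only function values. With at least 16 upper-level variables, at least four equalities and an upper-level host set with interior, there is a nonempty open set of data on which no valid lower-bounding method converges if it sees only approximations of values and first derivatives. The threshold is the least number of parameters for which a generic family of square systems can contain a zero of index zero that no small smooth perturbation removes.

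**Keywords** Generalized Semi-Infinite Programming · Equality Constraints · Global Optimization · Brouwer Degree · Genericity

## 1 Introduction

We study the generalized semi-infinite program (GSIP)

$$
f^*:=\inf_{x\in\mathcal X} f(x)\quad\text{s.t.}\quad g(x,y)\le 0\quad\forall y\in\mathcal Y(x), \tag{GSIP-eq}
$$

whose lower-level feasible set is

$$
\mathcal Y(x):=\{y\in\bar{\mathcal Y}\mid h^{ineq}(x,y)\le 0,\ h(x,y)=0\}.
$$

The equations $h=0$ are the coupling equality constraints. The following assumption is in force everywhere.

**Assumption 1** The set $\mathcal X\subset\mathbb R^{n_x}$ is nonempty and compact, $f$ is continuous, and $\bar{\mathcal Y}\subset\mathbb R^n$ is a compact box with interior. The map $h$ has $n$ components. The data $\varphi:=(g,h^{ineq},h)$ are $C^\infty$ on a compact box $\mathcal Z=\mathcal Z_x\times\mathcal Z_y$ whose interior contains $\mathcal X\times\bar{\mathcal Y}$.

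Global methods for nonconvex lower levels often build on the discretization scheme of Blankenship and Falk [1], see for example [2]. Without equalities, a lower-level Slater point that violates the constraint excludes a whole neighborhood of the current iterate. Günzel, Jongen and Stein [3] showed that, for generic data, the points that cannot be excluded in this way form the closure of the feasible set. Thus one simple test is generically sufficient in every dimension.

With equalities, one must also prove that a solution of $h(x,\cdot)=0$ persists when $x$ moves. Stuber and Barton [4] and Djelassi, Glass and Mitsos [5] assume a unique implicit function. Zingler, Lipow and Mitsos [6] weaken this to Lipschitz lower semi-continuity of the solution set. Under a full-rank assumption, they construct their cuts from a Kantorovich-type theorem [7]. They also suggest trying stronger existence theorems, and name Borsuk's theorem for square systems.

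This suggests a question: *is any existence test strong enough to give convergence for generic data, with no stability assumption?* For square systems, the answer depends on the number of upper-level variables.

- If $n_x\le15$, or if $n\le2$, the Brouwer degree is such a test (Theorem 1).
- If $n_x\ge16$, $n\ge4$ and $\mathcal X$ has interior, every valid lower-bounding method that sees only $C^1$ approximations of the data fails on one and the same nonempty open set of data (Theorem 2).

The closest algorithmic work is by Franek, Ratschan and Zgliczynski [8]. They use the degree to decide quantified statements about square systems whenever the answer is robust under $C^0$ perturbations. Our algorithm is an optimization version of their procedure, and we claim no novelty for it. Their theorem does not say whether generic *smooth* problems have the required robustness.

That issue turns on isolated zeros of index zero. Such a zero can always be removed by a $C^0$-small perturbation. Coffman and Lebl [9] survey this fact and ask about smooth removal. Our main contribution is the exact number of parameters at which smooth removal first fails in generic families. For the positive direction, we combine the Eisenbud–Levine formula [10] with symmetric determinantal representations, and then perturb the symmetric matrices to Hermitian ones.

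Section 2 describes the methods under consideration and the limits of the usual tests. Section 3 gives the algorithm and a sufficient condition for its convergence. Section 4 verifies this condition for $n_x\le15$, and Section 5 constructs the examples for $n_x\ge16$.

We fix $f$ and the host sets, and write $\mathcal P$ for the Fréchet space of all data $\varphi$. A property is *generic* if it holds on a countable intersection of open dense subsets of $\mathcal P$. The norm $\|\varphi\|_{C^\ell}$ is the largest absolute value on $\mathcal Z$ of a component of $\varphi$ or of a partial derivative of order at most $\ell$. We put

$$
G:=\min\{g,\ \min_j(-h^{ineq}_j)\}.
$$

The feasible set of (GSIP-eq) is $\mathcal F$, and $f^*=+\infty$ if it is empty. It contains the set of strictly feasible points

$$
\mathcal F^\circ:=\{x\in\mathcal X\mid \text{no } y\in\bar{\mathcal Y}\text{ has } h(x,y)=0\text{ and }G(x,y)\ge0\}.
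$$

The Brouwer degree of a map $k$ on $\Omega$ with respect to $0$ is $\deg(k,\Omega)$. The *index* of an isolated zero is the degree on a small ball around it, and the *corank* is $\dim\ker Dk$. The *local algebra* is the ring of smooth germs at the zero modulo the components of $k$. Its dimension is the *multiplicity*. Zeros of finite multiplicity are isolated.

## 2 Existing existence tests and their limits

### 2.1 Information available to a method

We model arbitrarily accurate enclosures of the data as follows.

**Definition 1** A *method of order $\ell$* receives a sequence $\varphi_0,\varphi_1,\ldots\in\mathcal P$ with

$$
\|\varphi-\varphi_i\|_{C^\ell}<2^{-i}. \tag{1}
$$

After reading $\varphi_0,\dots,\varphi_i$, it returns $LBD^i\in[-\infty,+\infty]$. This number must be a lower bound for $f^*(\varphi)$ for every $\varphi\in\mathcal P$ that is consistent with what has been read. The method *converges at* $\varphi$ if $LBD^i\to f^*(\varphi)$ for every sequence satisfying (1).

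No limit is placed on the work per iteration. A method of order zero is also one of order one.

### 2.2 Tests based on full rank or odd degree

The stability assumption of [6] is not generic.

**Example 1** Let $\mathcal X=[-\frac14,\frac14]^2$, $\bar{\mathcal Y}=[-1,1]$, $f=\|x\|^2$, $g=\frac1{32}-\|x\|^2$ and $h=y^3+x_1y+x_2$. The map $(h,\partial_yh,\partial_y^2h)$ is a local diffeomorphism at the origin. For all nearby data it therefore has a zero $(x^*,y^*)$ near the origin, and $x^*$ is infeasible with $f(x^*)<f^*$. Since $\partial_y^3h>0$, the point $y^*$ is the only zero of $h(x^*,\cdot)$. There $\partial_yh=0$ and $\partial_{x_2}h\neq0$, so both full rank and Lipschitz lower semi-continuity fail.

A sign change handles Example 1. Its usual generalizations are Borsuk's test and Miranda's test with strict signs [11]. Both produce a region of odd degree, and this is not generically sufficient either.

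**Example 2** Identify $\mathbb R^2$ with $\mathbb C$. Take $\mathcal X=[-\frac14,\frac14]^4$, $\bar{\mathcal Y}=[-1,1]^2$, $f$ and $g$ as before, and $h=y^2+x_1\bar y+x_2$ with complex $x_1,x_2,y$. Now $(h,D_yh)$ is a local diffeomorphism at the origin, so for all nearby data it vanishes at some $(x^*,y^*)$. By Taylor's formula, $y^*$ is the only zero of $h(x^*,\cdot)$ and has index $2$. No region has odd degree.

We therefore admit every nonzero degree.

## 3 Handling coupling equality constraints with degree certificates

For a box $\mathcal B\subseteq\bar{\mathcal Y}$ with interior, define the margin

$$
m_\varphi(x,\mathcal B):=\min\Big\{\min_{y\in\mathcal B}G(x,y),\ \min_{y\in\partial\mathcal B}\|h(x,y)\|_\infty\Big\}.
$$

It is continuous in $x$ and satisfies $|m_\varphi-m_{\varphi'}|\le\|\varphi-\varphi'\|_{C^0}$.

**Definition 2** The box $\mathcal B$ is a *certificate* for $x$ if $m_\varphi(x,\mathcal B)>0$ and $\deg(h(x,\cdot),\mathcal B)\ne0$. The set of all $x\in\mathcal X$ that have a certificate is $\mathcal C$.

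A certificate contains a zero of $h(x,\cdot)$ with $G>0$. Hence $\mathcal C$ is disjoint from $\mathcal F$. By homotopy invariance of the degree, $\mathcal C$ is open in $\mathcal X$.

### 3.1 Lower-bounding problem

In iteration $i$ we solve

$$
\min_{x\in\mathcal X}f(x)\quad\text{s.t.}\quad\|x-x^d\|\ge r^d,\qquad d=0,\dots,i-1. \tag{LBP-deg}
$$

The radius attached to its solution $x^i$ is found as follows. Divide every edge of $\bar{\mathcal Y}$ into $2^i$ equal parts. A box $\mathcal B$ with vertices on this grid *passes* if $m_{\varphi_i}(x^i,\mathcal B)>2^{-i}$ and the equality part of $\varphi_i(x^i,\cdot)$ has nonzero degree on $\mathcal B$. This degree can be computed by interval arithmetic [12]. Put

$$
r^i:=\max_{\mathcal B\text{ passes}}\ \min\Big\{1,\ \operatorname{dist}\big(x^i,\{x\in\mathcal Z_x\mid m_{\varphi_i}(x,\mathcal B)\le2^{-i}\}\big)\Big\}, \tag{2}
$$

with $r^i:=0$ if no box passes. In the terminology of [6], the box takes the place of the set $\mathcal T$, and the ball of radius $r^i$ is its validity neighborhood.

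**Lemma 1** *If (1) holds with $\ell=0$, every point of $\mathcal X\setminus\mathcal C$ is feasible in (LBP-deg).*

*Proof* Let $x\in\mathcal X$ with $\|x-x^d\|<r^d$, and let $\mathcal B$ attain the maximum in (2). On the segment from $x^d$ to $x$ we have $m_{\varphi_d}(\cdot,\mathcal B)>2^{-d}$. By (1), the margin at $x$ stays positive along the segment from $\varphi_d$ to $\varphi$. The degree is constant along both segments, so $x\in\mathcal C$. □

### 3.2 Lower-bounding algorithm

**Algorithm 1** For $i=0,1,2,\dots$:

1. Solve (LBP-deg). If it is infeasible, stop and return the bound $+\infty$.
2. Store a solution $x^i$ and return $LBD^i:=f(x^i)$.
3. Compute $r^i$ from (2).

By Lemma 1, this is a method of order zero.

**Proposition 1** *Algorithm 1 stops if and only if $\mathcal C=\mathcal X$. Otherwise $LBD^i\to\min_{\mathcal X\setminus\mathcal C}f$, and every accumulation point of the iterates minimizes $f$ on $\mathcal X\setminus\mathcal C$.*

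*Proof* If the algorithm stops, then $\mathcal C=\mathcal X$ by Lemma 1. Otherwise the iterates have an accumulation point $\bar x$.

Suppose that $\bar x\in\mathcal C$. Moving the vertices of a certificate slightly, we obtain a certificate $\mathcal B$ that lies on all sufficiently fine grids. Choose $\eta>0$ and $r\in(0,1)$ such that $m_\varphi(\cdot,\mathcal B)>\eta$ within distance $2r$ of $\bar x$. If $i$ is large and $\|x^i-\bar x\|<r/2$, then $\mathcal B$ passes and $r^i\ge r$. No later iterate comes within $r/2$ of $\bar x$, a contradiction.

So $\bar x\notin\mathcal C$. The bounds are nondecreasing and tend to $f(\bar x)$. By Lemma 1, they do not exceed $\min_{\mathcal X\setminus\mathcal C}f$. □

### 3.3 A sufficient condition for exactness of the bound

It remains to compare $\mathcal X\setminus\mathcal C$ with the closure of $\mathcal F$.

**Definition 3** An isolated zero of a smooth map $k$ is *removable* if, on some closed ball around it, $k$ is a $C^\infty$ limit of smooth maps without zeros.

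The first step of the next proof is the category argument behind Fort's theorem [13].

**Proposition 2** *The following holds for generic $\varphi$. Suppose that, for every $x\in\mathcal X$, all zeros of $h(x,\cdot)$ that lie in $\bar{\mathcal Y}$ are isolated in $\mathcal Z_y$, and those of index zero are removable. Then*

$$
\mathcal X\setminus\mathcal C=\operatorname{cl}\mathcal F^\circ=\operatorname{cl}\mathcal F. \tag{3}
$$

*Proof* Let $\mathcal V$ run through a countable base of the topology of $\mathcal X$. The set $\mathcal O_{\mathcal V}:=\{\varphi\mid\mathcal F^\circ(\varphi)\cap\mathcal V\ne\emptyset\}$ is open, so its boundary is closed and nowhere dense. A generic $\varphi$ lies on none of these boundaries. For such $\varphi$,

$$
\varphi^j\to\varphi\ \text{ and }\ x\in\mathcal F^\circ(\varphi^j)\ \text{for all } j\quad\Longrightarrow\quad x\in\operatorname{cl}\mathcal F^\circ(\varphi). \tag{4}
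$$

Indeed, for each $\mathcal V\ni x$ we have $\varphi\in\operatorname{cl}\mathcal O_{\mathcal V}$, and hence $\varphi\in\mathcal O_{\mathcal V}$.

Now fix $x\in\mathcal X\setminus\mathcal C$. Only finitely many $\hat y\in\bar{\mathcal Y}$ satisfy $h(x,\hat y)=0$ and $G(x,\hat y)\ge0$. On a fixed small ball around each of them, we eliminate all such points by an arbitrarily $C^\infty$-small change of $\varphi(x,\cdot)$.

- If $G(x,\hat y)=0$, subtract a small positive constant from $g$ and add it to $h^{ineq}$.
- If $\hat y\in\partial\bar{\mathcal Y}$, translate $h(x,\cdot)$ so that the zero leaves $\bar{\mathcal Y}$.
- In the remaining case $\hat y$ has index zero, since otherwise a small box around it would be a certificate. So $\hat y$ is removable.

Multiply these changes by fixed cutoff functions of $y$ that have disjoint supports and equal $1$ on open neighborhoods of the points $\hat y$. Adding them to $\varphi$ gives data $\varphi^j\to\varphi$. On the compact remainder of $\bar{\mathcal Y}$ we have $\max\{\|h(x,\cdot)\|,-G(x,\cdot)\}>0$, and this persists for large $j$. Thus $x\in\mathcal F^\circ(\varphi^j)$ for large $j$, and (4) gives $\mathcal X\setminus\mathcal C\subseteq\operatorname{cl}\mathcal F^\circ$.

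Finally, $\mathcal F^\circ\subseteq\mathcal F\subseteq\mathcal X\setminus\mathcal C$, and the last set is closed. □

## 4 Specialization to at most fifteen upper-level variables

### 4.1 The zeros that occur generically

**Definition 4** A zero of a smooth map $k$ is *tame* if it has finite multiplicity and one of the following holds at the zero.

- The corank is at most $2$.
- The corank is $3$, and for some $\lambda$ with $\lambda^TDk=0$ the Hessian of $\lambda^Tk$ is nondegenerate on $\ker Dk$.

**Lemma 2** *Let $n_x\le15$ or $n\le2$. For generic $\varphi$ and every $x\in\mathcal X$, all zeros of $h(x,\cdot)$ in $\bar{\mathcal Y}$ are tame.*

The proof is a transversality count and is given in Appendix A. The two ways of violating the corank conditions have the same codimension: $4^2=16$ for corank $4$, and $3^2+7=16$ for corank $3$ with only degenerate Hessians.

### 4.2 Removing tame zeros of index zero

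We use the following theorem of Eisenbud and Levine [10, Theorem 1.1]. *Let $A$ be the local algebra of a zero of finite multiplicity of a smooth map $\mathbb R^n\to\mathbb R^n$. Let $I\subset A$ be an ideal that is maximal subject to $I^2=0$. Then the absolute value of the index is $\dim A-2\dim I$.*

For index zero, $I$ is thus its own annihilator. Self-linked perfect ideals of codimension two are described by symmetric matrices, by work of Valla, Ferrand, and Kleiman and Ulrich [14]. We need such a description on a quadratic cone, in a form that survives smoothing the cone, so we construct it directly. The final dimension count is in the spirit of the non-crossing rule of von Neumann and Wigner [15].

**Lemma 3** *Let $e\in\{1,2\}$, and let $p,q$ be real analytic germs in $(s,u,v)$. Suppose that $k=(uv-s^e,\,p,\,q)$ has a zero of finite multiplicity and index zero at the origin. Then this zero is removable. The approximating maps can be chosen with first component $uv-\psi_t(s)$ and $t\to0$, where $\psi_t=s-t$ if $e=1$ and $\psi_t=s^2-t^2$ if $e=2$.*

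*Proof* **Step 1: the curve $p=0$.** The $u$-axis and the $v$-axis lie on the surface $uv=s^e$. On neither axis do both $p$ and $q$ vanish identically. After adding a suitable constant multiple of $q$ to $p$, the orders

$$
\alpha:=\operatorname{ord}p(0,u,0)\ge1,\qquad\beta:=\operatorname{ord}p(0,0,v)\ge1
$$

are therefore finite. Put $\nu:=\alpha+\beta$. With braces denoting convergent power series, let

$$
R:=\mathbb R\{s\},\qquad S:=\mathbb R\{s,u,v\}/(uv-s^e),\qquad O:=S/(p),\qquad A:=O/(q).
$$

In $O/sO$ we have $uv=u^{\alpha+1}=v^{\beta+1}=0$, and $v^\beta$ is a nonzero multiple of $u^\alpha$. A basis of $O/sO$ is

$$
v^{\beta-1},\dots,v,\ 1,\ u,\dots,u^\alpha. \tag{5}
$$

Both $(uv-s^e,p,s)$ and $(uv-s^e,p,q)$ generate ideals of finite codimension, so both are regular sequences. Hence $s$ and $q$ are not zero divisors in $O$. Neither is $u$, because $uv=s^e$. By the preparation theorem, $O$ is a free $R$-module with basis (5).

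Let $\tau:O\to R$ be the coefficient of $u^\alpha$. Modulo $s$, the form $\tau(ab)$ pairs $u^j$ with $u^{\alpha-j}$ and $v^j$ with $v^{\beta-j}$. Its Gram determinant is therefore a unit of $R$.

Let $K$ be the fraction field of $R$. Multiplying (5) by $u^{\beta-1}$ shows that $1,u,\dots,u^{\nu-1}$ is a basis of $O\otimes_R K$. It also shows that $\tau(a)$ is the coefficient of $u^{\nu-1}$ in $u^{\beta-1}a$. Let $\chi$ be the characteristic polynomial of multiplication by $u$, and write

$$
\frac{\chi(T)-\chi(T')}{T-T'}=\sum_{j=0}^{\nu-1}T^jc_j(T').
$$

By Euler's dual basis formula, the coefficient of $u^{\nu-1}$ in $u^ic_j(u)$ is $\delta_{ij}$ for $0\le i,j<\nu$. Thus

$$
\sum_ju^j\,\tau\big(a\,c_j(u)\big)=u^{\beta-1}a\qquad\text{for all }a\in O. \tag{6}
$$

**Step 2: symmetric matrices.** Since the index is zero, there is an ideal $I\subset A$ with $I^2=0$ and $\dim A=2\dim I$. Let $L\subset O$ be its preimage. Then $q\in L$ and $L^2\subseteq qO$, and $L$ is free of rank $\nu$ over $R$. Define a symmetric $R$-valued form on $L$ by

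$$
\langle a,b\rangle:=\tau(ab/q).
$$

Recall that the order in $s$ of the determinant of an injective map $R^\nu\to R^\nu$ is the real dimension of its cokernel. The Gram matrix $\Sigma$ of the form in a basis of $L$ therefore satisfies

$$
\operatorname{ord}\det\Sigma=2\dim(O/L)-\dim(O/qO)=0.
$$

So $\Sigma$ is invertible over $R$.

Let $U$ and $V$ be the matrices of multiplication by $u$ and $v$ on $L$. The matrix $N:=\Sigma U$ represents $\langle a,ub\rangle$ and is symmetric. Symmetric forms over the discrete valuation ring $R$ can be diagonalized. We choose the basis so that

$$
N=\operatorname{diag}(\kappa_1s^{e_1},\dots,\kappa_\nu s^{e_\nu})
$$

with units $\kappa_j$. Since $s^eN^{-1}=V\Sigma^{-1}$, we have $0\le e_j\le e$. Multiplication by $u$ has the same determinant on $L$ as on $O$, so

$$
\sum_je_j=\dim O/uO=\dim\mathbb R\{s,v\}/\big(s^e,p(s,0,v)\big)=e\beta .
$$

Hence there are sets $J_1,\dots,J_e\subset\{1,\dots,\nu\}$, each of size $\beta$, such that each $j$ lies in exactly $e_j$ of them. For $e=2$, the number of indices with $e_j=1$ is even, and we split them equally.

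**Step 3: a determinant that deforms with the surface.** Put $t_1:=t$ and $t_2:=-t$, so that $\psi_t=\prod_{i\le e}(s-t_i)$. Let $N(t)$ be the diagonal matrix with entries

$$
N_j(t):=\kappa_j\prod_{i:\,j\in J_i}(s-t_i).
$$

For a $\nu\times\nu$ matrix $W$ with principal submatrices $W_J$, expand

$$
u^\alpha\det\big(W-N(t)/u\big)=\sum_J(-1)^{|J|}\,u^{\alpha-|J|}\Big(\prod_{j\in J}N_j(t)\Big)\det W_{J^c}. \tag{7}
$$

If $|J|=\alpha+l$ with $l>0$, then $|J\cap J_i|\ge l$ for every $i$. So $\psi_t^l$ divides the product over $J$. In each such term, replace $u^{-l}\psi_t^l$ by $v^l$, and call the resulting sum $D_t(W)$.

This is a polynomial over $R$ in $u,v,t$ and the entries of $W$. It agrees with (7) where $uv=\psi_t$ and $u\neq0$. It is real when $W$ is Hermitian and $s,u,v,t$ are real.

**Step 4: recovering $p$ and $q$.** Let $\hat q$ be the coordinate vector of $q\in L$, and put $w:=\Sigma\hat q$. Define

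$$
\tilde p:=D_0(\Sigma),\qquad\tilde q:=D_0(\Sigma+ww^T)-D_0(\Sigma).
$$

In $O$ we have $u^\beta\tilde p=\det\Sigma\cdot\chi(u)=0$. So $\tilde p$ is a multiple of $p$ in $S$. On the $u$-axis, $\tilde p$ is a polynomial of degree exactly $\alpha$, whereas $p$ has order $\alpha$. The multiplier is therefore a unit.

Next, $\operatorname{adj}(T\Sigma-N)=\det\Sigma\cdot\sum_jT^jc_j(U)\Sigma^{-1}$. The matrix determinant lemma and (6) give, in $O$,

$$
u^{\beta-1}\tilde q=w^T\operatorname{adj}(u\Sigma-N)\,w=\det\Sigma\sum_ju^j\langle q,c_j(u)q\rangle=\det\Sigma\cdot u^{\beta-1}q .
$$

So $\tilde q=\det\Sigma\cdot q$ in $O$. Consequently, $k$ and $\tilde k:=(uv-s^e,\tilde p,\tilde q)$ differ by an invertible analytic triangular matrix with first row $(1,0,0)$. It suffices to treat $\tilde k$.

**Step 5: Hermitian perturbation.** Fix a closed ball around the origin near which all series converge and no $\kappa_j$ vanishes. For a constant Hermitian matrix $E$ and a constant vector $c\in\mathbb C^\nu$, put $W:=\Sigma+E$ and $z:=w+c$. Consider the real analytic map

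$$
k_{t,E,c}:=\big(uv-\psi_t,\ \ D_t(W),\ \ D_t(W+zz^*)-D_t(W)\big).
$$

It tends to $\tilde k$ in $C^\infty$ on the ball as $(t,E,c)\to0$. We show that for each $t\ne0$ it has no zero in the ball for almost all $(E,c)$.

At every real point of the surface $uv=\psi_t$ in the ball, there are a nonempty index set $J$, a real diagonal matrix $\Lambda$ and a number $\rho\ne0$ such that

$$
D_t(W')=\rho\det(W'_J-\Lambda)\qquad\text{for all matrices }W'. \tag{8}
$$

For $u\neq0$ this is (7). If $u=0$, then $s=t_i$ for exactly one $i$, and $(u,v)$ are local coordinates on the surface. For $j\in J_i$, the quotient $N_j(t)/u$ extends smoothly to the point, because $uv=\psi_t$ and $t_i$ is a simple root of $\psi_t$. For the other $\alpha$ indices, $N_j(t)\neq0$ at the point. On the left of (7), multiply each of these $\alpha$ rows by one factor $u$, and let $u\to0$. This gives (8) with $J=J_i$. On each of the pieces $\{u\ne0\}$ and $\{u=0,\,s=t_i\}$, the set $J$ is constant and $\Lambda$ is smooth.

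At a zero of $k_{t,E,c}$, both $M:=W_J-\Lambda$ and $M+z_Jz_J^*$ are singular. There is then a vector $\gamma\in\mathbb C^{J}\setminus\{0\}$ with

$$
M\gamma=0,\qquad z_J^*\gamma=0. \tag{9}
$$

This is clear if $\dim\ker M\ge2$. If $\ker M=\mathbb C\gamma$, then $\operatorname{adj}M$ is a nonzero multiple of $\gamma\gamma^*$, and $0=\det(M+z_Jz_J^*)=z_J^*\operatorname{adj}(M)z_J$ gives (9).

For a fixed point of the surface and a fixed line $\mathbb C\gamma$, condition (9) imposes $(2|J|-1)+2$ independent real affine equations on $(E,c)$. The line depends on $2|J|-2$ real parameters, and the point on at most $2$. There is thus at least one more equation than there are parameters. The pairs $(E,c)$ that admit a zero lie in smooth images of finitely many manifolds of smaller dimension, so they form a null set. □

**Proposition 3** *Every tame zero of index zero is removable.*

*Proof* Removability, the multiplicity and the absolute value of the index are unchanged by local diffeomorphisms and by multiplication with invertible smooth matrix functions.

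Let the zero of $k$ be the origin, and let $\mathfrak m$ be the ideal of germs vanishing there. Finite multiplicity gives $\mathfrak m^l\subseteq(k)$ for some $l\ge2$. The Taylor polynomial of degree $l$ differs from $k$ by elements of $\mathfrak m\cdot(k)$, so it is an invertible matrix function times $k$. We may therefore assume that $k$ is analytic.

Let $c$ be the corank. After a linear change of the components, the first $c$ have vanishing differential, and the others can be taken as coordinates $y''$. Subtracting multiples of $y''$ brings $k$ to the form $(k'(y'),y'')$ with $y'\in\mathbb R^c$. The Hessians of $k'$ are the restricted Hessians of Definition 4. It suffices to remove the zero of $k'$. The case $c=0$ has index $\pm1$ and does not occur.

- If $c=1$, then $k'$ has even order. Add a small constant of the same sign as $k'$.
- If $c=2$, write $k'=(p(u,v),q(u,v))$. Apply Lemma 3 to $(uv-s,p,q)$, and substitute $s=uv+t$ in the approximating maps.
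- If $c=3$, we may assume that the first component has a nondegenerate Hessian. If it is definite, add a small constant of the same sign. Otherwise the analytic Morse lemma turns this component into $\pm(uv-s^2)$, and Lemma 3 applies. □

**Theorem 1** *Let Assumption 1 hold, and let $n_x\le15$ or $n\le2$. For generic data, the points of $\mathcal X$ without a certificate form exactly the closure of the feasible set, and the following hold.*

1. *If (GSIP-eq) is infeasible, Algorithm 1 detects this in finitely many iterations.*
2. *Otherwise $LBD^i\to f^*$, and every accumulation point of the iterates minimizes $f$ on $\operatorname{cl}\mathcal F$.*

*Proof* Lemma 2 and Proposition 3 verify the hypothesis of Proposition 2. Now combine (3) with Proposition 1. □

**Remark 1** In the setting of Theorem 1, convergent upper bounds are also available. By (3), the relatively open set $\mathcal F^\circ$ is dense in $\operatorname{cl}\mathcal F$. Membership in $\mathcal F^\circ$ can be verified from $\varphi_i$ once $i$ is large. Testing the first $i$ points of a dense sequence in $\mathcal X$ in iteration $i$ therefore yields feasible points whose values tend to $f^*$, if the problem is feasible.

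## 5 Examples with sixteen upper-level variables

### 5.1 A persistent zero of index zero

Identify $\mathbb R^4$ with $\mathbb C^2$. For $\varepsilon>0$ and $\xi\in\mathbb C^8=\mathbb R^{16}$, let

$$
Q(u,v):=\big(uv,\ \ u\bar v+\varepsilon(\bar u^2+v^2)\big),\qquad H_\xi:=Q+a_\xi,
$$

where

$$
a_\xi(u,v):=\big(\xi_1\bar u+\xi_2\bar v+\xi_3,\ \ \xi_4u+\xi_5\bar u+\xi_6v+\xi_7\bar v+\xi_8\big).
$$

For $\varepsilon=0$, the zero set of $Q$ would be two planes meeting in a point. The construction is motivated by the classical rigidity of that singularity, see [16].

For $\varepsilon>0$, the only zero of $Q$ is the origin. Consider the substitution $(u,v)\mapsto(\bar v,\bar u)$, followed by conjugation of the first component. It changes the sign of the degree and transforms $H_\xi$ into $H_{\xi'}$, where

$$
\xi'=(\bar\xi_2,\bar\xi_1,\bar\xi_3,\xi_7,\xi_6,\xi_5,\xi_4,\xi_8). \tag{10}
$$

In particular it fixes $Q$, so the zero of $Q$ has index zero.

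For $\sigma>0$ we have $\sigma^{-2}H_\xi(\sigma y)=H_{\xi[\sigma]}(y)$. Here $\xi[\sigma]$ is obtained by dividing $\xi_3,\xi_8$ by $\sigma^2$ and the other entries by $\sigma$. For $\xi\ne0$, the norm of $\xi[\sigma]$ takes every positive value.

**Lemma 4** *Let $\varepsilon>0$ be sufficiently small. For every $\xi\ne0$, there is a bounded open set on which $H_\xi$ has a well-defined nonzero degree.*

*Proof* By rescaling, it suffices to treat $\xi=\varepsilon\zeta$ with $\|\zeta\|=1$. By compactness of the sphere, it suffices to fix $\zeta$ and find one set that works for all nearby unit vectors and all small $\varepsilon>0$. By (10), we may assume that $(\zeta_1,\zeta_3,\zeta_4,\zeta_5,\zeta_8)\ne0$.

Write $H_\xi=(H_1,H_2)$ and $a_\zeta=(a_1,a_2)$. We use the connected set $\Omega:=\{r<|u|<r',\ |v|<1\}$ with $r>0$. On its closure, $H_\xi$ differs by an invertible real matrix function from

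$$
\Psi_\varepsilon:=\Big(H_1,\ \frac{\bar uH_1-u\overline{H_2}}{\varepsilon}\Big)=\big(uv+\varepsilon a_1,\ \ -u^3-u\bar v^2+\bar ua_1-u\bar a_2\big).
$$

The two degrees thus agree up to sign. The right-hand side is continuous in $(\varepsilon,\zeta)$, also at $\varepsilon=0$. So it suffices to choose $r,r'$ such that $\deg(\Psi_0,\Omega)$ is defined and nonzero.

The zeros of $\Psi_0$ with $u\neq0$ are given by $v=0$ and $P(u)=0$, where

$$
P(u):=-u^3-\bar\zeta_5u^2-\bar\zeta_8u-\bar\zeta_4|u|^2+\zeta_3\bar u+\zeta_1\bar u^2 .
$$

The real and imaginary parts of $P$ have coprime leading forms, so $P$ has finitely many zeros. We choose $r,r'$ different from their moduli. Shrink $v$ to $0$ in the second component of $\Psi_0$, and divide the first component by $u$. This turns $\Psi_0$ into $(v,P(u))$. Hence $\deg(\Psi_0,\Omega)$ is, up to sign, the difference of the winding numbers of $P$ on $|u|=r'$ and on $|u|=r$.

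For large $r'$, the first winding number is $3$. For $|\omega|=1$,

$$
\omega^2P(r\omega)=-r^3\omega^5-\bar\zeta_5r^2\omega^4-\bar\zeta_8r\omega^3-\bar\zeta_4r^2\omega^2+\zeta_3r\omega+\zeta_1r^2 .
$$

If all five roots of this polynomial lay in the unit disc, all its coefficients would have modulus at most $10r^3$. This is false for small $r$. By the argument principle, the second winding number is then at most $4-2=2$. □

We fix such an $\varepsilon$ from now on.

**Lemma 5** *There is $\delta>0$ such that every smooth map $k:[-1,1]^4\to\mathbb R^4$ within $C^2$ distance $\delta$ of $Q$ has a zero.*

*Proof* Suppose that maps $k^j$ without zeros tend to $Q$ in $C^2$. The pair of Wirtinger derivatives $(\partial_uk^j_1,\partial_vk^j_1)$ tends to $(v,u)$ in $C^1$. For large $j$ it therefore vanishes at points $y^j\to0$. Then

$$
k^j(y^j)+Dk^j(y^j)y=a_{\xi^j}(y)
$$

for some $\xi^j\to0$, and $\xi^j\ne0$ because $k^j(y^j)\ne0$.

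Choose $\sigma_j\to0$ with $\|\xi^j[\sigma_j]\|=1$. Along a subsequence, $\xi^j[\sigma_j]\to\xi\ne0$. By Taylor's formula,

$$
\sigma_j^{-2}k^j(y^j+\sigma_jy)\to H_\xi(y)
$$

uniformly on bounded sets. By Lemma 4, the left-hand side has a zero for large $j$, a contradiction. □

### 5.2 Failure of all methods of order one

**Theorem 2** *Let Assumption 1 hold with $n_x\ge16$ and $n\ge4$. Let $x^\circ$ be an interior point of $\mathcal X$, and let $f(x^\circ)<a<b$. There is a nonempty set $\mathcal O\subset\mathcal P$, open in the $C^2$ norm, such that every $\varphi\in\mathcal O$ has the following properties.*

1. *$f^*(\varphi)\ge b$. If $\max_{\mathcal X}f>b$, the problem is feasible.*
2. *$\varphi$ is a $C^1$ limit of smooth data whose optimal values are less than $a$.*
3. *Every method of order one returns $LBD^i<a$ for all $i$, whichever approximations of $\varphi$ it receives.*

*Proof* After affine changes of variables, $x^\circ=0$ and $\bar{\mathcal Y}=[-1,1]^n$. Write $y=(y',y'')$ with $y'\in\mathbb R^4$, and let $x'$ consist of the first 16 entries of $x$. Define model data by

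$$
h(x,y):=\big(H_{\theta x'}(y'),\ y''\big),\qquad h^{ineq}:\equiv-1 .
$$

Here $\theta>0$ is so small that $H_{\theta x'}$ is within $C^2$ distance $\delta/2$ of $Q$ on $[-1,1]^4$ for all $x\in\mathcal X$. Let $g$ be a smooth function of $x$ that is positive on $\{x\in\mathcal X\mid f(x)\le b\}$. If $\max_{\mathcal X} f>b$, we also make it negative at some point of $\mathcal X$. Let $\mathcal O$ be a sufficiently small open $C^2$ neighborhood of these data, and let $\varphi\in\mathcal O$.

*Property 1.* By the contraction principle and the implicit function theorem, the last $n-4$ equations have a unique solution $y''=\eta(x,y')$ in $[-1,1]^{n-4}$. The map $\eta$ is smooth and $C^2$-small. Substituting it into the first four equations gives a map $k(x,y')$ that is $C^2$-close to $H_{\theta x'}(y')$. By Lemma 5, $\mathcal Y(x)\ne\emptyset$ for all $x\in\mathcal X$. The choice of $g$ now gives property 1.

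*Property 2.* Set the entries of $x$ outside $x'$ to zero, and consider

$$
(x',y')\mapsto(k,D_{y'}k)\in\mathbb R^4\times\mathbb R^{16}.
$$

For the model, this map is a local diffeomorphism at the origin. Indeed, $\partial_uH_1$ and $\partial_vH_1$ determine $y'$, and the remaining entries then determine $x'$. For $\varphi\in\mathcal O$, it therefore has a zero $(x^*,y^*)$ near the origin, with $x^*\in\mathcal X$ and $f(x^*)<a$.

Put $k^*:=k(x^*,\cdot)$. Its second derivatives are uniformly close to those of $Q$. By Taylor's formula, $y^*$ is its only zero in $[-1,1]^4$. Its quadratic part $Q^*$ at $y^*$ is close to $Q$, so $Q^*$ vanishes only at the origin and has index zero there. By Hopf's theorem [17], a map $S^3\to S^3$ of degree zero is null-homotopic. Hence there is a smooth map $F:\mathbb R^4\to\mathbb R^4\setminus\{0\}$ that equals $Q^*$ outside the unit ball.

Obtain $\varphi^\sigma$ from $\varphi$ by adding

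$$
\sigma^2(F-Q^*)\big((y'-y^*)/\sigma\big)
$$

to the first four components of $h$. This term has $C^1$ norm $O(\sigma)$. Where $\|y'-y^*\|>\sigma$, the map $k^*$ is unchanged. Where $\|y'-y^*\|\le\sigma$, it becomes

$$
\sigma^2F\big((y'-y^*)/\sigma\big)+O(\sigma^3),
$$

which has no zero for small $\sigma$. So $\mathcal Y(x^*)$ is empty for the data $\varphi^\sigma$, and $f^*(\varphi^\sigma)\le f(x^*)<a$.

*Property 3.* Up to iteration $i$, a method has seen only finitely many of the strict inequalities (1). For small $\sigma$, they also hold with $\varphi^\sigma$ in place of $\varphi$. Validity of the bound forces $LBD^i\le f^*(\varphi^\sigma)<a$. □

**Remark 2** The zero of $h(x^*,\cdot)$ in this proof has index zero and is not removable. Otherwise a cutoff would give data in $\mathcal O$ for which $x^*$ is feasible, contradicting property 1. By Lemma 2 and Proposition 3, sixteen is therefore the least number of parameters for which such zeros occur on an open set of smooth families of square systems.

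**Corollary 1** *Let Assumption 1 hold, let $n\ge4$, and let $\mathcal X$ have nonempty interior. The following are equivalent.*

1. *$n_x\le15$.*
2. *Algorithm 1, which has order zero, converges for generic data.*
3. *Some method of order one converges for a dense set of data.*

*Proof* Theorem 1 shows that 1 implies 2. By Baire's theorem, 2 implies 3. Theorem 2 shows that 3 fails when $n_x\ge16$. □

## 6 Conclusion

For generic smooth square systems with at most fifteen upper-level variables, the degree test gives convergent lower bounds without any uniqueness, rank or stability assumption. It also describes the closure of the feasible set, as Slater points do in the absence of equalities.

From sixteen upper-level variables on, with at least four equalities and a host set with interior, no test based on approximate values and first derivatives achieves this. In the examples, the bound $f^*\ge b$ is stable under $C^2$ perturbations, yet no amount of first-order information proves it.

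The results have limits. Algorithm 1 is conceptual, and we make no claim about its efficiency. A generic statement need not apply to a given structured model, for which the assumptions of [6] may be easier to check. We have also not determined the threshold for $n=3$, where Theorem 1 shows only that it is not below sixteen, or for underdetermined systems.

## A Appendix

### A.1 Spaces of singular quadratic forms

The following fact is classical. We include a proof for completeness.

**Lemma 6** *Among all triples of quadratic forms on $\mathbb R^3$, those whose linear combinations are all singular form a set of codimension at least $7$.*

*Proof* Let $\mathcal Q$ be a linear space of singular forms. We show that its members have a common kernel vector or a common linear factor.

If all members have rank at most one, they are multiples of one square. Otherwise choose coordinates in which some $q_0\in\mathcal Q$ has matrix $\operatorname{diag}(M_0,0)$, with $M_0$ an invertible $2\times2$ matrix. For $q\in\mathcal Q$ with matrix $\begin{pmatrix}M&b\\ b^T&c\end{pmatrix}$,

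$$
0\equiv\det(q_0+tq)=tc\det(M_0+tM)-t^2\,b^T\operatorname{adj}(M_0+tM)\,b .
$$

Hence $c=0$ and $b^T\operatorname{adj}(M_0)b=b^T\operatorname{adj}(M)b=0$.

If $b=0$ for all $q$, the third basis vector is a common kernel vector. Otherwise the vectors $b$ form an isotropic subspace of a nondegenerate binary form. This subspace is a line, which we take to be the first axis. Then $M_{22}=0$ whenever $b\ne0$, and by linearity for all $q$. So the first coordinate divides every form.

In either case, the triple depends on at most $2+3\cdot3=11$ of the $18$ parameters. □

### A.2 Proof of Lemma 2

*Finite multiplicity.* Let $\mathfrak m$ be the ideal of smooth germs vanishing at $y$. Let $d_l(x,y)$ be the codimension of $(h(x,\cdot))+\mathfrak m^{l+1}$ in the ring of germs at $y$. It is the corank of a matrix that depends continuously on the $l$-jet, so it is upper semi-continuous in $(\varphi,x,y)$.

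If $d_l\le l$, two consecutive ideals in the chain $(h(x,\cdot))+\mathfrak m^j$, $0\le j\le l+1$, coincide. Nakayama's lemma then gives $\mathfrak m^l\subseteq(h(x,\cdot))$. Thus the data for which some $l$ satisfies $d_l\le l$ on all of $\mathcal X\times\bar{\mathcal Y}$ form an open set, on which all multiplicities are finite.

This set is dense. Approximate $h$ by a polynomial map and add $\epsilon y_j^D$ to its $j$-th component, where $D$ exceeds the degree and $\epsilon\ne0$ is small. For each $x$, the algebra $\mathbb R[y]/(h(x,\cdot))$ is then spanned by the monomials with all exponents below $D$. So $d_l\le D^n$ for all $l$, and we can take $l=D^n$. This proves the lemma for $n\le2$.

*The corank conditions.* Let $\mathcal J$ be the space of $2$-jets of maps $\mathbb R^n\to\mathbb R^n$ at a point. Let $\mathcal W\subset\mathcal J$ be the semialgebraic set of jets that have value zero and satisfy neither alternative of Definition 4.

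The vanishing value has codimension $n$, and corank $c$ has codimension $c^2$. For a fixed Jacobian of corank $3$, restricting the Hessians to the kernel and pairing them with a basis of the left kernel is a linear surjection onto triples of ternary forms. By Lemma 6,

$$
\operatorname{codim}\mathcal W\ge n+\min\{16,\ 9+7\}=n+16 .
$$

Add to $h$ a polynomial map $\pi(y)$ of degree at most $2$. For fixed $(x,y)$, the $2$-jet of $h(x,\cdot)+\pi$ at $y$ is an affine bijective function of $\pi$, depending smoothly on $(x,y)$. The maps $\pi$ for which some jet lies in $\mathcal W$ therefore form a smooth image of $\mathcal Z\times\mathcal W$. For $n_x\le15$,

$$
\dim(\mathcal Z\times\mathcal W)\le n_x+\dim\mathcal J-16<\dim\mathcal J,
$$

so this image is a null set. Hence the data that avoid $\mathcal W$ on $\mathcal X\times\bar{\mathcal Y}$ are dense. They form a countable intersection of open sets, because $\mathcal W$ is a countable union of compact sets. □

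## References

1. Blankenship, J.W., Falk, J.E.: Infinitely constrained optimization problems. J. Optim. Theory Appl. **19**, 261–281 (1976)
2. Mitsos, A., Tsoukalas, A.: Global optimization of generalized semi-infinite programs via restriction of the right hand side. J. Glob. Optim. **61**, 1–17 (2015)
3. Günzel, H., Jongen, H.Th., Stein, O.: On the closure of the feasible set in generalized semi-infinite programming. Cent. Eur. J. Oper. Res. **15**, 271–280 (2007)
4. Stuber, M.D., Barton, P.I.: Semi-infinite optimization with implicit functions. Ind. Eng. Chem. Res. **54**, 307–317 (2015)
5. Djelassi, H., Glass, M., Mitsos, A.: Discretization-based algorithms for generalized semi-infinite and bilevel programs with coupling equality constraints. J. Glob. Optim. **75**, 341–392 (2019)
6. Zingler, A., Lipow, A.W., Mitsos, A.: Discretization algorithms for generalized semi-infinite programs with coupling equality constraints under local solution stability. J. Glob. Optim. **93**, 27–61 (2025)
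7. Polyak, B., Tremba, A.: Solving underdetermined nonlinear equations by Newton-like method. arXiv:1703.07810v1 (2017)
8. Franek, P., Ratschan, S., Zgliczynski, P.: Quasi-decidability of a fragment of the first-order theory of real numbers. J. Autom. Reason. **57**, 157–185 (2016)
9. Coffman, A., Lebl, J.: Removing isolated zeroes by homotopy. arXiv:1712.01787 (2017)
10. Eisenbud, D., Levine, H.I.: An algebraic formula for the degree of a $C^\infty$ map germ. Ann. Math. **106**, 19–44 (1977)
11. Alefeld, G., Frommer, A., Heindl, G., Mayer, J.: On the existence theorems of Kantorovich, Miranda and Borsuk. Electron. Trans. Numer. Anal. **17**, 102–111 (2004)
12. Franek, P., Ratschan, S.: Effective topological degree computation based on interval arithmetic. Math. Comp. **84**, 1265–1290 (2015)
13. Fort, M.K.: Points of continuity of semi-continuous functions. Publ. Math. Debrecen **2**, 100–102 (1951)
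14. Kleiman, S., Ulrich, B.: Gorenstein algebras, symmetric matrices, self-linked ideals, and symbolic powers. Trans. Amer. Math. Soc. **349**, 4973–5000 (1997)
15. von Neumann, J., Wigner, E.: Über das Verhalten von Eigenwerten bei adiabatischen Prozessen. Phys. Z. **30**, 467–470 (1929)
16. Hartshorne, R.: Deformation Theory. Springer, New York (2010)
17. Milnor, J.: Topology from the Differentiable Viewpoint. University Press of Virginia, Charlottesville (1965)
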